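# Learning Distances that Obey the Triangle Inequality without Enforcing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Must-link and can't-link constraints can be propagated by finding the metric that satisfies them and is nearest to the given distances. On $N$ points this is a quadratic program (QP) with $\Theta(N^3)$ triangle inequalities. We prove that, if the initial distances form a metric and the loss is the sum of squared changes over all pairs, none of these inequalities has to be enforced. For any $m$ constraints, the same solution is obtained from $O(Nm)$ inequalities with at most two variables each, which form the dual of a network flow problem. For polynomially bounded integer data, this gives an exact algorithm with expected time $(Nm)^{1+o(1)}$, and an exact out-of-sample extension in expected time $m^{1+o(1)}$ per new point. The proof rests on an invariance theorem: a broad class of convex penalties on the rows of a distance matrix never increases the total or the maximum triangle violation. Biswas and Jacobs omit the constrained pairs from the loss. The same algorithm solves their program when every constraint is initially violated and no distance exceeds the sum of their two thresholds. Without these two conditions, we solve its slack version to high accuracy in $(Nm^2+m^3)^{1+o(1)}$ expected operations.

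## 1 Introduction

In constrained clustering [22], a few pairs of images are marked as having the same class (must-link) or different classes (can't-link). Face tracks in a video are a typical source of such pairs. Since few pairs are marked, the supervision is useful mainly through its effect on other distances.

Many distances in computer vision come from classifiers or matching algorithms, so there are no feature vectors to transform. For this setting Biswas and Jacobs [6] proposed to bound the supervised distances and change the rest as little as the triangle inequality allows. The resulting QP is too large for realistic datasets, so they kept a sample of its inequalities. For a metric input and a *single* constraint, they proved that the sample reproduces the *small* learned distances. They did not treat interacting constraints theoretically, and they posed the out-of-sample problem as future work.

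Our main contribution is to show that constrained least squares nearness, started from a metric, is a network flow problem. A must-link $d(a,b)\le U$ forces $|d(a,y)-d(b,y)|\le U$ for every image $y$. A can't-link $d(a,b)\ge L$ forces $d(a,y)+d(b,y)\ge L$. We keep these consequences and discard the triangle inequalities. The new feasible region contains matrices that are far from metric. Nevertheless, its nearest point to any metric is again a metric, however many constraints there are and however they interact.

For polynomially bounded integer data, all learned distances can therefore be computed exactly in expected time $(Nm)^{1+o(1)}$. For $m\le N/4$ this is optimal up to the $o(1)$, because $Nm$ distances may change. We also determine how far supervision travels: the learned distance between $x$ and $y$ depends only on the components of $x$ and $y$ in the constraint graph. This solves the out-of-sample problem for this program.

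These results use the standard loss, which counts every pair. The loss in [6] omits the constrained pairs. We give a condition under which one solution is optimal for both losses, and an algorithm almost linear in $N$ for the slack version in general. We also show that omitting those pairs lets the program encode metric nearness for arbitrary positive, non-metric inputs.

## 2 Related Work

This work connects constraint propagation with metric nearness. The authors of [15] propagate must-links by shortest paths and leave can't-links to the clustering algorithm. The authors of [18] diffuse constraints linearly along the rows and columns of a matrix. Neither method computes a nearest metric. An exact out-of-sample extension is known for kernel learning [13], which needs a Hilbert space embedding. The closest work to ours is [6].

Metric nearness and the triangle fixing algorithm are developed in [8], where the decrease-only case is identified with shortest paths. Later solvers use Dykstra's method [21], active sets [19] or constraint generation [20]. They accept non-metric inputs, but repeatedly scan all triangles or run shortest path searches over the whole dataset. Work on sparse repair [3, 10, 11] minimizes the number of altered entries, which is a different objective. We know of no earlier flow formulation of the least squares problem with pairwise bounds.

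We borrow several tools. The inequalities we keep have the form of Katětov's conditions for adding a point to a metric space [14]. Part of Lemma 1 is the usual calculation for completely accretive operators [4]. Controlling a three-point defect is in the spirit of concavity maximum principles [16]. The solver combines variable doubling [12], convex dual flows [2] and iterative refinement [1] with almost-linear time minimum-cost flow [7, 9]. The new step is the proof that the relaxed solution is a metric.

## 3 Our Approach

Section 3.1 states the full program and Section 3.2 gives its relaxation. Section 3.3 states the theorems that connect them. All proofs are in the supplementary material after the references.

### 3.1 Problem Formulation

Let $X$ be a set of $N$ images. Let $\mathcal S$ be the space of symmetric real functions on $X\times X$ with zero diagonal, and let $\|d\|^2$ be the sum of $d(x,y)^2$ over unordered pairs. A *metric* is a nonnegative member of $\mathcal S$ that obeys all triangle inequalities. As in [6, 8], distinct images may be at distance zero.

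We are given nonnegative initial distances $d_I\in\mathcal S$, must-link pairs $\mathcal M$ with bounds $U_{ab}\ge0$, and can't-link pairs $\mathcal C$ with bounds $L_{ab}\ge0$. A pair may belong to both sets, so intervals and exact values can be prescribed. Put $m=|\mathcal M|+|\mathcal C|\ge 1$. The learned distance $d_F$ solves

$$
\begin{aligned}
\underset{d\in\mathcal S}{\text{minimize}}\quad&\|d-d_I\|^2\\
\text{subject to}\quad&(i)\ \ d(a,b)\le U_{ab},\quad ab\in\mathcal M\\
&(ii)\ \ d(a,b)\ge L_{ab},\quad ab\in\mathcal C\\
&(iii)\ \ d\text{ is a metric.}
\end{aligned}\tag{1}
$$

The *constraint graph* has vertex set $X$ and edge set $H=\mathcal M\cup\mathcal C$. Its isolated vertices are the *unsupervised* images.

### 3.2 Flow Based QP

Let $d'_F$ solve

$$
\begin{aligned}
\underset{d\in\mathcal S}{\text{minimize}}\quad&\|d-d_I\|^2\\
\text{subject to}\quad&(i)\ \ |d(a,y)-d(b,y)|\le U_{ab},\quad ab\in\mathcal M,\ y\in X\\
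&(ii)\ \ d(a,y)+d(b,y)\ge L_{ab},\quad ab\in\mathcal C,\ y\in X.
\end{aligned}\tag{2}
$$

Every feasible point of (1) is feasible for (2). Taking $y=b$ shows that (2) retains the pairwise bounds. The right-hand sides are constants, so each inequality has at most two variables, with coefficients $\pm1$. This is what makes flow algorithms applicable.

### 3.3 Theoretical Analysis

**Theorem 1.** *Programs (1) and (2) are both feasible or both infeasible. When they are feasible:*

I. *if $d_I$ is a metric, then $d'_F=d_F$;*

II. *in general, $\|d'_F-d_F\|\le\|d_I-d_0\|$ for every metric $d_0$.*

Part II covers nearly metric data, and its bound does not depend on the number or strength of the constraints.

Theorem 1 follows from a more general fact. A *row penalty* is a finite sum

$$
\Phi(f)=\sum_j\psi_j\big(f(a_j)-f(b_j)\big)+\sum_l\chi_l\big(f(a'_l)+f(b'_l)\big),\qquad f\in\mathbb R^X,
$$

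where the $a_j,b_j,a'_l,b'_l$ are images. The functions $\psi_j,\chi_l:\mathbb R\to[0,\infty]$ are convex and lower semicontinuous, each $\psi_j$ is even, and each $\chi_l$ is nonincreasing. Examples include the constraints of (2), their hinge-loss versions, and Laplacian or total variation smoothing on any graph. Write $d_y=d(\cdot,y)$ and

$$
J(d)=\tfrac12\|d-d_I\|^2+\sum_{y\in X}\Phi(d_y).\tag{3}
$$

For distinct $x,y,z$, define the triangle violation

$$
\tau_d(x;y,z)=d(y,z)-d(x,y)-d(x,z).
$$

Sums over violations run over all $x$ and all unordered pairs $\{y,z\}\subseteq X\setminus\{x\}$.

**Theorem 2.** *Let $d_I\in\mathcal S$ be nonnegative, and let $\Phi$ be a row penalty for which $J$ is finite somewhere on $\mathcal S$. The minimizer $d$ of $J$ over $\mathcal S$ is nonnegative, and*

$$
\sum\omega\big(\tau_d(x;y,z)\big)\le\sum\omega\big(\tau_{d_I}(x;y,z)\big)
$$

*for every convex $\omega:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. In particular, if $d_I$ is a metric, so is $d$.*

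Write $s_+=\max(s,0)$. The choice $\omega(s)=s_+$ shows that the total violation cannot grow. The choices $\omega(s)=(s-\delta)_+$, $\delta\ge0$, show the same for the largest violation.

## 4 Algorithmic Results

In all running time statements, the numerical inputs are integers of size at most $W$, where $W\ge2$, and entries of $d_I$ are read on demand. Distances that are not output are equal to their initial values.

**Theorem 3.** *Suppose that $d_I$ is a metric.*

I. *In expected time $(Nm)^{1+o(1)}\operatorname{polylog}W$, one can compute $d_F$ exactly or report that (1) is infeasible. The answer is always correct.*

*Suppose also that (1) is feasible.*

II. *Let $A,B$ be components of the constraint graph, possibly equal. Then $d_F$ on $A\times B$ depends only on $d_I$ on $A\times B$ and on the constraints within $A$ and $B$. Distances between two unsupervised images do not change.*

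III. *Add unsupervised images, extend $d_I$ to a metric on the larger set, and solve (1) again. No previously learned distance changes. The learned distances from each new image can be computed exactly in expected time $m^{1+o(1)}\operatorname{polylog}W$.*

We now turn to the loss of [6]. There $\mathcal M$ and $\mathcal C$ are disjoint, and the bounds take common values $U$ and $L$. Put $E_0(d)=\sum_{e\notin H}(d(e)-d_I(e))^2$. Their full program is

$$
\text{minimize }E_0(d)\text{ subject to the constraints of (1).}\tag{4}
$$

Its slack version, with all triangle inequalities kept and $\lambda_1,\lambda_2\ge0$, is

$$
\underset{d\text{ a metric}}{\text{minimize}}\quad E_0(d)+\lambda_1\sum_{e\in\mathcal M}(d(e)-U)_++\lambda_2\sum_{e\in\mathcal C}(L-d(e))_+.\tag{5}
$$

**Theorem 4.** *The following hold for (4) and (5) with metric $d_I$.*

I. *Suppose that (4) is feasible, $d_I\ge U$ on $\mathcal M$, $d_I\le L$ on $\mathcal C$, and $d_I\le L+U$ everywhere. Then $d'_F$ is optimal for (4). The last condition is unnecessary if $\mathcal M$ or $\mathcal C$ is empty.*

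II. *Without these conditions, every optimum of (4) or (5) leaves the distances between unsupervised images unchanged. For $0<\varepsilon<1$, a metric whose objective in (5) is within $\varepsilon$ of optimal can be found in an expected $(Nm^2+m^3)^{1+o(1)}\operatorname{polylog}(W/\varepsilon)$ arithmetic operations.*

III. *Finding the least squares nearest metric to an arbitrary dissimilarity on $n$ points, with off-diagonal entries in $[1,W]$, reduces to (4) with $U=0$, $L=1$ and $N=n(\lfloor\log_2W\rfloor+1)$.*

### 4.1 Discussion of Results

- **Running time.** Take $m\le N/4$ disjoint must-links with $U=0$ among generic points on a line. Each distance from an unsupervised image to a linked image is replaced by an average of two different numbers. At least $2m(N-2m)\ge Nm$ entries change, so Theorem 3.I is almost optimal for explicit output. We claim no lower bound for dense constraint graphs.

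- **Reach of the supervision.** With only must-links and $U=0$, the learned distance between distinct components $A,B$ is the mean of $d_I$ over $A\times B$. Thus every entry permitted by Theorem 3.II can matter. In contrast, the distance from a new query to an unsupervised image never changes. This is consistent with the weak retrieval results reported in [6]. To reach such pairs, one can add smoothing terms on a nearest neighbor graph to (2). By Theorem 2, a metric input still gives a metric output.

- **The conditions of Theorem 4.I.** The algorithm of [6] leaves already satisfied constraints out of its graph, which matches the conditions on $\mathcal M$ and $\mathcal C$. Its experiments use values of $L$ too small for the last condition. Truncating a metric $d_I$ at $L+U$ enforces that condition and keeps it a metric, but changes the instance. The threshold $L+U$ cannot be raised (Section A.4).

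## 5 Conclusion

Starting from a metric, least squares distance learning under pairwise bounds can be solved without imposing the triangle inequality. The resulting flow problem yields an exact algorithm, a description of how far supervision propagates, and an exact extension to new images. Our results are theoretical, and we report no experiments. The proof uses the squared loss with equal weights, and we make no claim for other losses.

## Supplementary Material

### A.1 Proof of Theorem 2

**Lemma 1.** *Let $\Phi$ be a row penalty whose functions $\psi_j,\chi_l$ are finite and differentiable, and let $f,g\in\mathbb R^X$. Apply scalar functions to vectors entrywise.*

I. *If $\theta$ is odd and nondecreasing, then $\langle\nabla\Phi(f)-\nabla\Phi(g),\,\theta(f-g)\rangle\ge0$.*

II. *If $\rho$ is nonnegative and nonincreasing, then $\langle\nabla\Phi(f)+\nabla\Phi(g),\,\rho(f+g)\rangle\le0$.*

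*Proof.* It suffices to treat one term of $\Phi$, on images $a,b$. Put $h=f-g$ and $s=f+g$, and write $f_a$ for $f(a)$.

In I, a $\psi$ term contributes

$$
[\psi'(f_a-f_b)-\psi'(g_a-g_b)]\,[\theta(h_a)-\theta(h_b)].
$$

Each factor is zero or has the sign of $h_a-h_b$. A $\chi$ term contributes

$$
[\chi'(f_a+f_b)-\chi'(g_a+g_b)]\,[\theta(h_a)+\theta(h_b)].
$$

Since $\theta$ is odd, each factor is zero or has the sign of $h_a+h_b$. Both products are therefore nonnegative.

In II, a $\psi$ term contributes

$$
[\psi'(f_a-f_b)+\psi'(g_a-g_b)]\,[\rho(s_a)-\rho(s_b)].
$$

Since $\psi'$ is odd and nondecreasing, the first factor is zero or has the sign of $s_a-s_b$. The second is zero or has the opposite sign. A $\chi$ term contributes

$$
[\chi'(f_a+f_b)+\chi'(g_a+g_b)]\,[\rho(s_a)+\rho(s_b)],
$$

which is nonpositive because $\chi'\le0\le\rho$. ∎

*Proof of Theorem 2.* The function $J$ is proper, lower semicontinuous and strongly convex, so it has a unique minimizer $d$.

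**Nonnegativity.** Replace each entry of $d$ by its positive part. No absolute difference of entries grows and no sum of entries shrinks, so no penalty grows. Since $d_I\ge0$, the squared error does not grow either. Uniqueness gives $d\ge0$.

**Differentiable penalties.** Assume that all $\psi_j,\chi_l$ are finite and differentiable, and put $G_y=\nabla\Phi(d_y)$. The variable $d(x,y)$ occurs in rows $x$ and $y$, so stationarity reads

$$
d_I(x,y)-d(x,y)=G_y(x)+G_x(y)\qquad(x\ne y).
$$

Consequently

$$
(\tau_{d_I}-\tau_d)(x;y,z)=-(G_y+G_z)(x)+(G_z-G_x)(y)+(G_y-G_x)(z).\tag{6}
$$

Let $\beta$ be the left derivative of $\omega$. It is nonnegative, nondecreasing, and zero on $(-\infty,0]$. By convexity,

$$
\sum\omega(\tau_{d_I})-\sum\omega(\tau_d)\ \ge\ T:=\sum\beta(\tau_d)\,(\tau_{d_I}-\tau_d).
$$

We show that $T\ge0$. Substitute (6) into $T$, and group the terms from each triangle by the image at which the gradients are evaluated. Fix a pair $\{y,z\}$, and put

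$$
t=d(y,z),\qquad\theta(s)=\beta(s-t)-\beta(-s-t),\qquad\rho(s)=\beta(t-s).
$$

For $x\notin\{y,z\}$, the triangle $\{x,y,z\}$ gives three terms evaluated at $x$:

- from $\tau_d(z;x,y)$, the term $(G_y-G_z)(x)\,\beta\big(d_y(x)-d_z(x)-t\big)$;
- from $\tau_d(y;x,z)$, the term $(G_z-G_y)(x)\,\beta\big(d_z(x)-d_y(x)-t\big)$;
- from $\tau_d(x;y,z)$, the term $-(G_y+G_z)(x)\,\beta\big(t-d_y(x)-d_z(x)\big)$.

Their sum is

$$
(G_y-G_z)(x)\,\theta\big(d_y(x)-d_z(x)\big)-(G_y+G_z)(x)\,\rho\big(d_y(x)+d_z(x)\big).
$$

This expression vanishes at $x=y$ and at $x=z$, because $t\ge0$ gives $\theta(\pm t)=0$ and $\rho(t)=0$. We may therefore sum it over all $x\in X$. The pair $\{y,z\}$ then contributes

$$
\langle G_y-G_z,\ \theta(d_y-d_z)\rangle-\langle G_y+G_z,\ \rho(d_y+d_z)\rangle
$$

to $T$. This is nonnegative by Lemma 1. Every term of $T$ belongs to exactly one pair, so $T\ge0$.

**General penalties.** Replace each $\psi$ by its Moreau envelope

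$$
\psi^\eta(s)=\min_u\Big[\psi(u)+\frac{(s-u)^2}{2\eta}\Big],
$$

and do the same for each $\chi$. The envelopes are finite, nonnegative, convex and differentiable. They remain even or nonincreasing, respectively, and increase pointwise to the original functions as $\eta\downarrow0$.

Let $d^\eta$ minimize the resulting objective $J^\eta$. Since $J^\eta(d^\eta)\le J(d)$, the points $d^\eta$ are bounded. Let $\bar d$ be a limit along a sequence $\eta\downarrow0$. For fixed $\zeta>0$ and $\eta\le\zeta$, we have $J^\zeta(d^\eta)\le J^\eta(d^\eta)\le J(d)$. Hence $J^\zeta(\bar d)\le J(d)$. Letting $\zeta\downarrow0$ gives $J(\bar d)\le J(d)$, so $\bar d=d$. The inequality proved for $d^\eta$ passes to the limit because $\omega$ is continuous. ∎

### A.2 Proof of Theorem 1

For $ab\in\mathcal M$, let $\psi$ be zero on $[-U_{ab},U_{ab}]$ and infinite elsewhere. For $ab\in\mathcal C$, let $\chi$ be zero on $[L_{ab},\infty)$ and infinite elsewhere. Minimizing (3) is then program (2).

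Suppose that (2) is feasible and $d_I$ is a metric. By Theorem 2, $d'_F$ is a metric. It satisfies the pairwise bounds, so it is feasible for (1). Since (2) is a relaxation of (1), $d'_F=d_F$. This proves I. Feasibility does not depend on $d_I$, so the choice $d_I=0$ proves the claim about feasibility.

For II, part I shows that $d_0$ has the same projection $p$ onto both feasible regions. Put $u=d_I-d_0$. Projection onto a closed convex set is firmly nonexpansive, so both $q=d_F$ and $q=d'_F$ satisfy $\|q-p\|^2\le\langle q-p,u\rangle$. Equivalently, $\|q-p-u/2\|\le\|u\|/2$. The two points thus lie in one ball of diameter $\|u\|$. ∎

### A.3 Proof of Theorem 3

We use two published algorithms for graphs with $r$ arcs and integer data bounded by $W$.

- A minimum-cost flow can be computed exactly in time $r^{1+o(1)}\log^2W$ [7, Theorem 1.1].
- With arbitrary signs on the arc lengths, single-source shortest paths or a negative cycle can be found by a Las Vegas algorithm in expected time $r\operatorname{polylog}(rW)$ [5].

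**Lemma 2.** *Consider minimizing $\|v-c\|_2^2$ over $v\in\mathbb R^n$, subject to $r$ inequalities of the form $\pm v_i\pm v_j\le b$ with $i\ne j$, or $\pm v_i\le b$. Suppose that the data are integers of absolute value at most $W$. In expected time $(n+r)^{1+o(1)}\operatorname{polylog}W$, one can detect infeasibility or find the exact minimizer $v$, together with optimal Lagrange multipliers of size at most $4\|v-c\|_1$.*

*Proof.* **Doubling.** Introduce $\nu=2n$ variables $\pi_{i,\sigma}$, $\sigma=\pm1$, with targets $\sigma c_i$, and a fixed variable $\pi_0=0$. Replace $\sigma v_i+\sigma'v_j\le b$ by

$$
\pi_{i,\sigma}-\pi_{j,-\sigma'}\le b,\qquad\pi_{j,\sigma'}-\pi_{i,-\sigma}\le b.
$$

Replace $\sigma v_i\le b$ by $\pi_{i,\sigma}-\pi_0\le b$ and $\pi_0-\pi_{i,-\sigma}\le b$.

The involution $\pi_{i,\sigma}\mapsto-\pi_{i,-\sigma}$ preserves the feasible region and the squared error. It therefore fixes the unique minimizer, if the region is nonempty. Its feasible fixed points are exactly the points $\pi_{i,\sigma}=\sigma v_i$ with $v$ feasible. So the two problems are equivalent.

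After relabeling, we must minimize $F(\pi)=\sum_{i=1}^\nu(\pi_i-\hat c_i)^2$ subject to $\pi_i-\pi_j\le b_{ij}$ on the arcs of a directed graph. One shortest path computation detects infeasibility or gives a feasible integer point with entries $O(\nu W)$.

**Denominators.** Let $\pi^*$ be the minimizer. Consider the components of the graph of constraints tight at $\pi^*$, ignoring directions. Within a component, the values of $\pi^*$ differ by integers, so the component of $0$ has integer values. Any other component $S$ can be shifted slightly in either direction, which gives $\sum_{i\in S}(\pi_i^*-\hat c_i)=0$. Hence $|S|\pi^*_i$ is an integer for $i\in S$.

All denominators are thus at most $\nu$. Continued fractions recover $\pi^*$ from any approximation with entrywise error below $1/(2\nu^2)$. Multiply the data and the starting point by $4\nu^3$. It now suffices to find $\pi$ with $\|\pi-\pi^*\|_2^2\le3\nu$.

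**Refinement.** Choose $k=O(\log(\nu W))$ so that $4^k$ is at least the starting value of $F$. Let $q$ interpolate $s^2$ linearly between the points $0,\pm1,\pm2,\pm4,\dots,\pm2^k$, and be infinite outside this range. On the range, $s^2\le q(s)\le2s^2+1$. Given a feasible integer point $\pi$, put $p=\nabla F(\pi)$ and solve

$$
\text{minimize }\ \langle p,\Delta\rangle+\sum_iq(\Delta_i)\quad\text{subject to }\pi+\Delta\text{ feasible.}\tag{7}
$$

Then replace $\pi$ by $\pi+\Delta$. The objective of (7) bounds $F(\pi+\Delta)-F(\pi)$ from above, so $F$ never increases.

Let $\Gamma=F(\pi)-F(\pi^*)$ and $D=\pi^*-\pi$. Optimality of $\pi^*$ gives $\|D\|_2^2\le\Gamma\le4^k$. The feasible choice $\Delta=D/2$ therefore has value at most

$$
\tfrac12\langle p,D\rangle+\tfrac12\|D\|_2^2+\nu=-\Gamma/2+\nu.
$$

The new gap is at most $\Gamma/2+\nu$. After $O(\log(\nu W))$ steps it is at most $3\nu$, which is the required accuracy.

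**Each step is a flow problem.** Write $q$ as a sum of hinges, and put $\Delta_0=0$. Then (7) minimizes

$$
\langle p,\Delta\rangle+\sum_{e=(i,j)}\kappa_e(\Delta_i-\Delta_j-\gamma_e)_+
$$

over a graph with $O(r+\nu k)$ arcs. Each $\gamma_e$ is a nonnegative integer, either a breakpoint of $q$ or a current slack. Each $\kappa_e$ is a nonnegative integer, or is infinite for a hard constraint.

The linear programming dual is a minimum-cost flow problem with costs $\gamma_e$, capacities $\kappa_e$, and net inflow $p_i$ at each $i\ne0$. It is feasible because (7) has a finite optimum. Since costs are nonnegative, some optimal flow is acyclic. We may thus cap infinite capacities at $\|p\|_1$ when computing an optimal flow. Shortest path distances in its residual graph, with the original capacities, give an integer optimum $\Delta$. All finite numbers involved are at most $\operatorname{poly}(\nu W)$.

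**Multipliers.** Return to the unscaled data. Optimal multipliers are the nonnegative flows on tight arcs with net inflow $2(\pi_i^*-\hat c_i)$ at each $i\ne0$. Such flows exist by the Karush–Kuhn–Tucker conditions. An acyclic one carries on each arc at most the sum of these absolute demands over its component. That sum is at most $4\|v-c\|_1$, and we use it as the capacity.

Multiplying by the size of each component makes its data integral, so one more flow computation finds the multipliers. Substituting $\pi_{i,\sigma}=\sigma v_i$ shows that each original inequality receives the mean of the multipliers of its two copies. ∎

*Proof of Theorem 3.* By Theorem 1 we may solve (2). It has at most $2Nm$ inequalities of the form in Lemma 2. Variables that occur in none of them keep their initial values. This proves I.

Each inequality of (2) involves only $d(a,y)$ and $d(b,y)$, where $a$ and $b$ lie in one component. The objective is a sum over pairs. Hence (2) splits into independent programs, one for each unordered pair of components $A,B$. If both are single images, that program has no constraints. This proves II.

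New images form new singleton components, so the existing programs are unaffected. The programs involving one new image have at most $2m$ inequalities in total. Theorem 1 on the enlarged set and Lemma 2 give III. ∎

### A.4 Proof of Theorem 4

**Part I.** Let $d$ be feasible for (4). Replacing $d$ by $\min(d,L+U)$ preserves feasibility and does not increase $E_0$. So assume $d\le L+U$. One entry at a time, raise the entries on $\mathcal M$ to $U$ and lower those on $\mathcal C$ to $L$. All entries stay in $[0,L+U]$, and we claim that every step preserves feasibility for (2).

- Suppose that an entry at most $U$ is raised to $U$. No sum decreases. Any entry paired with it in a must-link inequality lies in $[0,2U]$, and so is within $U$ of the new value.
- Suppose that an entry at least $L$ is lowered to $L$. Every sum containing it is still at least $L$. Any entry paired with it in a must-link inequality lies in $[L-U,L+U]$, and so is within $U$ of the new value.

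Call the result $\tilde d$, and let $E_H$ denote the squared error on $H$. By the hypotheses on $\mathcal M$ and $\mathcal C$, $\tilde d$ minimizes each term of $E_H$ subject to the pairwise bounds. Therefore

$$
E_0(d'_F)+E_H(d'_F)\le E_0(\tilde d)+E_H(\tilde d)\le E_0(d)+E_H(d'_F).
$$

Thus $E_0(d'_F)\le E_0(d)$. By Theorem 1, $d'_F$ is feasible for (4), so it is optimal. The bound $L+U$ was used only when a lowered entry occurred in a must-link inequality. If $\mathcal M$ or $\mathcal C$ is empty, the truncation can be skipped.

To see that the threshold is sharp, take $D>L+U$ and three images with $d_I(a,b)=0$ and $d_I(a,a')=d_I(a',b)=D$. Let $aa'$ be a must-link and $ab$ a can't-link. Program (4) has value zero, attained by $d(a,a')=0$ and $d(a,b)=d(a',b)=D$. If $d'_F(a',b)=D$, then $d'_F(a,b)\ge D-U>L$. Lowering both entries by the same small amount would preserve feasibility for (2) and reduce its objective. Hence $d'_F$ is not optimal for (4).

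**Part II.** Suppose that $w\in\mathbb R^H$ is the restriction of a metric. Let $g(w)$ be the minimum of $E_0$ over metrics with $d|_H=w$. On these metrics, $E_0$ differs from $\|d-d_I\|^2$ by a constant. The minimizer is therefore the solution of (1) with both bounds on each $e\in H$ equal to $w_e$. Every optimum of (4) or (5) is such a minimizer, so Theorem 3.II gives the first claim.

Truncation at $W$ does not increase the objective of (5). It thus suffices to minimize the convex function $f=g+h$ over

$$
\Omega=\{d|_H:\ d\text{ a metric},\ d\le W\},
$$

where $h$ is the sum of the slack terms. We have $0\le f\le R:=2N^2W^2$ on $\Omega$, and $[W/2,W]^H\subseteq\Omega$.

A point $w\in[0,W]^H$ lies in $\Omega$ exactly when no edge of $H$ is longer than a path in $H$ joining its ends. For sufficiency, take shortest path distances truncated at $W$. Hence at most $N$ runs of Dijkstra's algorithm either confirm $w\in\Omega$ or give a separating inequality.

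Next we compute subgradients. Write the constraints of (2), with both bounds equal to $w$, as $Pd\le Qw$. By Theorem 1, Lemma 2 gives the minimizer $d$ defining $g(w)$, along with multipliers $\mu$. Let $d^v$ be the minimizer for another point $v\in\Omega$. Convexity, stationarity and complementary slackness give

$$
\begin{aligned}
g(v)-g(w)&\ge\langle\nabla E_0(d),\,d^v-d\rangle\\
&=-\mu^{\top}P(d^v-d)-2\langle w-d_I|_H,\ v-w\rangle\\
&\ge\langle-Q^{\top}\mu-2(w-d_I|_H),\ v-w\rangle.
\end{aligned}
$$

Adding a subgradient of $h$ gives a subgradient $s$ of $f$. Since $\|d-d_I\|\le NW$, the multiplier bound in Lemma 2 gives $\|s\|_1\le\operatorname{poly}(NW)$.

We now use the cutting plane method of [17]. It takes a separation oracle for a convex set $K$ in a box of radius $W$ in $\mathbb R^m$. It finds a point of $K$ or certifies that $K$ contains no ball of radius $\varrho$. It uses an expected $O(m\log(mW/\varrho))$ oracle calls and $m^3\operatorname{polylog}(mW/\varrho)$ further operations.

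Let $w^*$ minimize $f$, put $\alpha=\varepsilon/(2R)$, and define

$$
K=(1-\alpha)w^*+\alpha[W/2,W]^H\subseteq\Omega.
$$

Then $f\le f(w^*)+\varepsilon/2$ on $K$, and $K$ contains a ball of radius $\varrho=\alpha W/4$. The algorithm does not need to know $K$.

Answer a query $w\notin\Omega$ with an inequality separating it from $\Omega$. For $w\in\Omega$, round each entry up to a multiple of $\delta=\varepsilon/\operatorname{poly}(NW)$, where $1/\delta$ is an integer. Rounding up preserves triangle inequalities, so the resulting point $w'$ lies in $\Omega$. Scale the data by $1/\delta$ to apply Lemma 2. Record the metric attaining $f(w')$, and compute a subgradient $s$ at $w'$ to entrywise accuracy $\delta$, obtaining $\tilde s$. Return the cut $\langle\tilde s,v-w\rangle\le0$, or stop if $\tilde s=0$.

If $f(w')>f(w^*)+3\varepsilon/4$, then for sufficiently small $\delta$ of the stated form, every $v\in K$ satisfies

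$$
\langle\tilde s,v-w\rangle\le f(v)-f(w')+\delta\|s\|_1+\delta mW<0.
$$

If this held at every query in $\Omega$, all answers would be valid separations from $K$. The method would then wrongly certify that $K$ contains no ball of radius $\varrho$. So some recorded metric is within $3\varepsilon/4$ of optimal. We compare the recorded values to accuracy $\varepsilon/8$ and return the best. Each query costs $(Nm)^{1+o(1)}\operatorname{polylog}(W/\varepsilon)$ expected operations, which gives the stated total.

**Part III.** Let $D$ be the dissimilarity on $\{1,\dots,n\}$, and put $k=\lfloor\log_2W\rfloor+1\ge2$. Take images $(i,j)$ with $1\le i\le n$ and $0\le j<k$. For $i\ne i'$, let $d_I((i,j),(i',j))$ be $D(i,i')$ clipped to $[2^j,2^{j+1}]$. Let images with different second coordinates be at distance $2^k$. This is a metric, because distances within one copy differ by a factor of at most two and are at most $2^k$.

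Must-link all copies of each $i$, with $U=0$. For $i\ne i'$, leave unconstrained the one pair $(i,j),(i',j)$ with $2^j\le D(i,i')<2^{j+1}$. Its initial distance is $D(i,i')$. Make every other pair between copies of $i$ and $i'$ a can't-link, with $L=1$.

The feasible points of (4) correspond exactly to metrics $\rho$ on $\{1,\dots,n\}$ with off-diagonal entries at least $1$, and the objective is $\|\rho-D\|^2$. The metric nearest to $D$ already has such entries, since raising all smaller off-diagonal entries to $1$ preserves the triangle inequalities and reduces the error. The two problems therefore have the same solution. ∎
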